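\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\irr}{\mathrm{irr}}
\newcommand{\viol}{\mathrm{viol}}

\begin{document}

\title{One homogeneous spin model is universal at fixed temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Universal spin models reproduce every finite spin system, and are therefore universal approximators. The known constructions need more parameters or stronger couplings as the target grows, so they do not reach the thermodynamic limit, where phases are defined. We prove that neither resource has to grow. There is one translation-invariant nearest-neighbor interaction on the square lattice which, at a fixed temperature and with finitely many bounded uniform fields to adjust, simulates every two-dimensional finite-range spin model in infinite volume. After coarse graining, its Hamiltonian is that of the target up to an arbitrarily small, exponentially decaying correction. The proof constructs a model that renormalizes into itself at half the temperature. It also yields a two-dimensional nearest-neighbor model with no periodic pure phase at positive temperature.
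\end{abstract}

\maketitle

Spin models describe phases of matter in physics and probability distributions in machine learning. Some of them are universal: with suitable couplings, their low energy sector reproduces any finite spin system \cite{De16,Re24}. Reinhart and De les Coves showed that such models are universal approximators of probability distributions \cite{Re25}, and later studied which targets they represent efficiently \cite{Re26}.

These results invite a stronger reading. De las Cuevas and Cubitt suggested that the phase diagram of a universal model contains every phase of every other model, as if the renormalization group could be run backwards \cite{De16}. Ref.~\cite{Re25} asks how this universality compares with that of a Turing machine, which is one fixed device. The existing theorems stop short of both pictures. They use a separate coupling for each edge, and these couplings grow with an energy cut-off $\Delta$. The error $\mc{O}(e^{-\Delta})$ in the Boltzmann distribution has a prefactor that grows with the volume, so $\Delta$ must diverge in the thermodynamic limit. Kohler and Cubitt removed the inhomogeneity \cite{Ko19}, but their targets are still finite and are still encoded below an energy gap.

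In this paper, we prove that one homogeneous interaction, at a fixed temperature, is universal in the thermodynamic limit (\cref{thm:main}). Its program is a vector of uniform fields whose length and range are fixed once and for all. Three obstacles have to be overcome. Bounded couplings leave a positive density of thermal errors. Any block structure has to form spontaneously, and can slip. Finally, fluctuations generate effective fields that grow like the area of a block, whereas energy barriers grow at most like its side.

Our proof builds on several known ideas. Error correction by self-simulation is due to G\'acs \cite{Ga01}, and we use the fixed-point tile sets of Durand, Romashchenko and Shen \cite{Du12}. We treat errors as Pirogov--Sinai contours \cite{Fr17} and coarse grain them repeatedly, in the spirit of \cite{Ga87}. Selecting the size of a computation by its energy is a device from the study of ground states \cite{Ba21}, and computations have been embedded in Gibbs states as the temperature tends to zero \cite{Ga23}. What we add is a renormalization step for equilibrium states that puts no restriction on the coarse model, and a tile set that doubles its own energy.

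\emph{Lattice models, Gibbs states and simulations}.---
Spins sit on $\Z^2$ and take values in a finite alphabet $A$. Distances are in the maximum norm, and ``adjacent'' and ``connected'' refer to distance one. We write $(\tau_v\omega)_z=\omega_{z-v}$ for translations and $\|\cdot\|$ for the supremum norm.

A \emph{lattice model} is a translation-invariant Hamiltonian $\sum_X\Phi_X$, where $\Phi_X$ depends on the spins in the finite set $X$. The temperature is absorbed in the couplings. Its \emph{Gibbs states} are its Boltzmann distributions in infinite volume \cite{Ge11}, and its \emph{pure phases} are the extremal ones.

A \emph{density} of range $r$ is a function $h$ of the spins in $[0,r)^2$. It defines the lattice model $h[\omega]=\sum_z h_z(\omega)$, where $h_z$ evaluates $h$ on $z+[0,r)^2$. A \emph{field} is a density of range one. Our targets are densities of range two, over any finite alphabet $B$. Every periodic finite-range model takes this form after grouping its spins into squares.

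A lattice model $Q$ is \emph{$a$-small} if $Q_X=0$ unless $X$ is connected, and
\begin{equation}
\|Q_X\|\le e^{-a|X|}\quad\text{for all }X .
\end{equation}
We say that $S$ \emph{simulates} $T$ with cut-off $\Delta$ if there are a block side $\Lambda$, a readout $r\colon A^{[0,\Lambda)^2}\to B$ and a $\Delta$-small $\Psi$ such that the following hold.
\begin{enumerate}
\item For every periodic Gibbs state $\nu$ of $T+\Psi$ there are a periodic Gibbs state $\mu$ of $S$ and a coupling of $\omega\sim\mu$ and $y\sim\nu$ with
\begin{equation}\label{eq:sim}
\Pr\bigl(r(\omega|_{\Lambda x+[0,\Lambda)^2})\ne y_x\,\big|\,y\bigr)\le e^{-\Delta}
\end{equation}
for every $x\in\Z^2$.
\item Every translation-invariant Gibbs state of $S$ is the average over translations of such a $\mu$.
\end{enumerate}
In words, the block spins of $S$ follow the Hamiltonian $T+\Psi$ on the whole plane. The source has all its periodic states, and no further equilibrium states.

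A \emph{tile set} is an alphabet with a horizontal and a vertical compatibility relation. A \emph{violation} is an incompatible pair of nearest neighbors, and a \emph{tiling} is a configuration without violations. The density $\viol$ counts the violations between a site and its right and upper neighbors.

\begin{theorem}\label{thm:main}
There are a tile set $A$ and a constant $J_0$ such that, for every fixed $J\ge J_0$, the family
\begin{equation}\label{eq:model}
H_b=J\,\viol+b,\qquad b\colon A\to[-J,J],
\end{equation}
is universal: for every target $T$ and every $\Delta\ge1$, some $H_b$ simulates $T$ with cut-off $\Delta$.

If the values of $T$ are integer multiples of a common unit, the block side is $\mc{O}(\Delta^\gamma)$, with $\gamma$ independent of $T$.
\end{theorem}

In particular, every kind of periodic long-range order that survives small perturbations occurs, in the block spins, somewhere in this one compact phase diagram.

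The theorem also has a reading in machine learning. A positive matrix is a product of two positive matrices, so each pair interaction in \cref{eq:model} can be mediated by one hidden categorical unit. Thus $H_b$ is the visible marginal of a convolutional restricted Boltzmann machine with frozen weights, in which only the shared biases are trained.

\emph{Codes and renormalization}.---
Let $L\ge10^6$, and call $C_x=Lx+[0,L)^2$ a \emph{block}. A \emph{code} of $B$ into $A$ with side $L$ consists of an encoder $\sigma\colon B^{\Z^2}\to A^{\Z^2}$ and a decoder $\rho\colon A^{\Z^2}\to B^{\Z^2}$, with $\sigma\tau_x=\tau_{Lx}\sigma$ and $\rho\tau_{Lx}=\tau_x\rho$, such that:
\begin{enumerate}
\item $\sigma(y)$ on $C_x$ depends only on $y$ on $x+\{0,1\}^2$, and $\rho(\omega)_x$ depends only on the $3\times3$ blocks centered at $C_x$;
\item $\rho\tau_v\sigma$ is the identity for every $v\in C_0$;
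\item for distinct $v,v'\in C_0$, configurations $\tau_v\sigma(y)$ and $\tau_{v'}\sigma(y')$ never agree on an $L\times L$ square.
\end{enumerate}
A site $z$ is \emph{regular} with \emph{offset} $v\in C_0$ if $\omega$ agrees with some $\tau_v\sigma(y)$ within distance $5L$ of $z$. By the third condition, adjacent regular sites have the same offset. By the first two,
\begin{equation}\label{eq:regular}
\omega=\tau_v\sigma\rho(\omega)\quad\text{on }z+[0,L)^2
\end{equation}
if $z$ is regular with offset $v$.

We call $\omega$ \emph{admissible} if its number $\irr(\omega)$ of irregular sites is finite and its offset at infinity is zero. It then differs from $\sigma\rho(\omega)$ at finitely many sites. A density $h$ has \emph{Peierls constant} $\kappa$ if
\begin{equation}\label{eq:peierls}
h[\omega]-h[\sigma\rho(\omega)]\ge\kappa\,\irr(\omega)
\end{equation}
for all admissible $\omega$. Adding a density $h'$ of range at most $L$ lowers $\kappa$ by at most a constant times $\|h'\|$ (\cref{lem:perturb} of the supplemental material). Note that \cref{eq:peierls} compares $\omega$ only with its own decoding. The energy differences between encoded configurations may exceed the cost of an error, and this is what allows energies to be amplified.

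For $h$ of range at most $L$, the \emph{pullback}
\begin{equation}
(\sigma^*h)(y)=\sum_{z\in C_0}h_z(\sigma(y))
\end{equation}
is a density of range three over $B$.

\begin{theorem}\label{thm:rg}
For each code there are constants $a_*$ and $C$ with the following property. Let $a\ge a_*$, let $h$ have range at most $L$ and Peierls constant $2La$, and let $Q$ be $a$-small. Then $h+Q$ renormalizes to
\begin{equation}\label{eq:rg}
\sigma^*h+\eta+Q',
\end{equation}
where $\eta$ has range three, $\|\eta\|\le Ce^{-a}$, and $Q'$ is $2a$-small. Both $\eta$ and $Q'$ depend continuously on $(h,Q)$, term by term.

Precisely, every Gibbs state of \eqref{eq:rg} of period $p$ has a periodic coupling $(\omega,y)$ with a Gibbs state of $h+Q$ of period $Lp$ such that
\begin{equation}\label{eq:row}
\Pr\bigl(\omega|_{C_x}\ne\sigma(y)|_{C_x}\ \text{for all }x\in Y\,\big|\,y\bigr)\le e^{-2a|Y|}
\end{equation}
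for every finite set $Y$ contained in one row.
\end{theorem}

That is, thermal errors and slipped blocks only add a correction to the pullback, and this correction decays faster than the previous one. The proof is in the supplemental material.

Suppose that we apply \cref{thm:rg} several times in succession, and choose a periodic Gibbs state of the last model. Gluing the couplings gives a \emph{tower}. This is a periodic joint law of configurations $\omega^0,\omega^1,\dots$, whose bottom and top are Gibbs states of the first and last model, and in which \cref{eq:row} holds at each step conditionally on all higher levels. If the Peierls constants exceed their required values, every translation-invariant Gibbs state of the first model is the averaged bottom of a tower (\cref{lem:towers}).

\emph{A model that cools itself}.---
Let $U$ be the programmable tile set of \cref{lem:program}, whose role is explained in the next section. In \cref{lem:self} we construct a tile set $A\supset U$ and a code of $A$ into itself. Each symbol has a \emph{charge} $\chi\in\{0,1\}$ and a \emph{mark} $m\in U\cup\{\emptyset\}$, and no symbol is both charged and marked. The densities
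\begin{equation}
e_g=2\,\viol+\chi+g\,\mathbf 1[m\ne\emptyset]
\end{equation}
and the code have the following properties.
\begin{enumerate}
\item[(a)] $\sigma^*e_g=2e_{(3g-1)/2}+1$. Moreover, $\sigma^*(f\circ m)=3f\circ m$ for every field $f$ on $U$, extended by $f(\emptyset)=0$.
\item[(b)] The densities $e_g$ with $\frac14\le g\le1$ have a common Peierls constant $c_0>0$.
\item[(c)] On $U$, the charge is zero and $m$ is the identity. The tilings of $A$ in which all sites are marked are exactly the tilings of $U$.
\item[(d)] The bottom row of $\sigma(y)|_{C_x}$ determines $y_x$, even if one of its symbols is corrupted. The symbol $\sigma(y)_z$ determines $z \bmod L$ and the restriction of $\sigma(y)$ to $z+[0,3)^2$.
\end{enumerate}
By (a), a renormalization step halves the temperature, and $g=1$ is an unstable fixed point. If $g$ starts slightly below one, it becomes negative after a number of steps that we can choose. Marked symbols are then favored, and by (c) the model turns into a very cold copy of $U$.

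\begin{theorem}\label{thm:cool}
There are $a_0,J_0,C,c>0$ such that the following holds for $J=2\beta\ge J_0$. For every field $f$ on $U$ and every $k\ge1$ with $2^k\ge\|f\|$, some $H_b$ from \cref{eq:model} renormalizes in $k$ steps, up to a constant, to
\begin{equation}\label{eq:top}
2^k\beta\,e_{-1/8}+f\circ m+E+Q .
\end{equation}
Here $E$ has range three, $\|E\|\le\min(1,Ce^{-c2^k})$, and $Q$ is $2^ka_0$-small. All Peierls constants exceed their required values.

In any tower that begins with these steps, $\omega^k_x$ can be read from the square of side $L^k$ below it in $\omega^0$. The error probability, given $\omega^k$ and all higher levels, is at most $\exp(-2^{k-1}a_0)$.
\end{theorem}

\begin{proof}
Put $a_j=2^ja_0$ and $g_j=1-\frac98(\frac23)^{k-j}$. Then $g_{j+1}=(3g_j-1)/2$ and $g_k=-\frac18$, while $\frac14\le g_j\le1$ for $j<k$. We look for a trajectory $h_j+Q_j$ with $Q_0=0$ and
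\begin{equation}
h_j=2^j\beta\,e_{g_j}+3^{j-k}f\circ m+E_j .
\end{equation}
The $E_j$ lie in the finite-dimensional space $\mc V$ of densities of range three, on which $\sigma^*$ acts as a linear map $M$. By (a) and \cref{eq:rg}, we need
\begin{equation}\label{eq:flow}
E_{j+1}=ME_j+\eta_j ,
\end{equation}
where $\eta_j$ is produced by the $j$th step. The map $M$ may expand, so the $\eta_j$ have to be cancelled in advance.

Split $\mc V$ into invariant subspaces on which $M$ is nilpotent and invertible, with projections $\Pi_0$ and $\Pi_1$. For \emph{any} sequence $(\eta_i)_{i<k}$ obeying the bounds $\|\eta_i\|\le Ce^{-a_i}$ of \cref{thm:rg}, define
\begin{equation}\label{eq:tune}
E_j=\sum_{i<j}M^{j-1-i}\Pi_0\eta_i-\sum_{j\le i<k}M^{j-1-i}\Pi_1\eta_i .
\end{equation}
This solves \cref{eq:flow}. Only $i\ge j-\dim\mc V$ contribute to the first sum. In the second, $e^{-a_i}$ decays doubly exponentially while the powers of $M^{-1}$ grow at most exponentially. Hence
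\begin{equation}
\|E_j\|\le C'\exp(-2^{-\dim\mc V}a_j)\le1
\end{equation}
for large $a_0$, with $C'$ independent of $a_0$, $j$ and $k$. Fix such an $a_0\ge a_*$, with $e^{a_0}\ge4L^2$.

By (d), there is a field of norm at most $\|E_0\|$ with the same pullback as $E_0$. We use it in place of $E_0$ in $h_0$. Then $h_0=H_b$ with $\|b\|\le\beta+2\le J$.

Since $3^{j-k}\|f\|\le2^j$, property (b) and \cref{lem:perturb} give $h_j$ the Peierls constant $2^j(c_0\beta-C'')$ for $j<k$. This exceeds $2La_j$ if $J_0$ is large. We may therefore apply \cref{thm:rg} to $(h_j,Q_j)$ for $j=0,\dots,k-1$ in turn, and call its outputs $\eta'_j$ and $Q_{j+1}$. The map $\eta\mapsto\eta'$ is a continuous self-map of a product of closed balls. By Brouwer's theorem it has a fixed point, which is the required trajectory.

For the readout, decode bottom rows recursively using (d), and argue as for concatenated codes \cite{Ah08}. Suppose that any $s$ sites in one row of level $j$ are all misread with probability at most $\varepsilon_j^s$, given level $j$ and above. This holds with $\varepsilon_0=0$. A site of level $j+1$ is misread only if its block is not correctly encoded, or if two sites in its bottom row are misread. By \cref{eq:row} and a union bound we can take
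\begin{equation}
\varepsilon_{j+1}=e^{-2a_j}+L^2\varepsilon_j^2 .
\end{equation}
Induction gives $\varepsilon_j\le e^{-a_j/2}/(2L^2)$.
\end{proof}

\emph{Universality at fixed temperature}.---
It remains to program the cold copy of $U$. Its tilings are built on square grids, in whose cells a Turing machine runs. The periods of the grids serve as the program, and fields select the periods.

Specifically, let $t$ be a target with values in $\{0,1,2,\dots\}$. \Cref{lem:program} provides a code $(\sigma_t,\rho_t)$ into $U$, of some side $n$, and fields $f_1,f_2$ with
\begin{equation}\label{eq:program}
\sigma_t^*f_1=0,\qquad\sigma_t^*f_2=t .
\end{equation}
Each $\sigma_t(y)$ is a tiling, and its block $C_x$ determines $y_x$. Moreover, there are $R$ and $c_1>0$ such that in every tiling of $U$, the average $\bar f_z$ of $f_1$ over $z+[0,R)^2$ satisfies
\begin{equation}\label{eq:select}
\bar f_z=0\ \text{ if $z$ is regular},\qquad\bar f_z\ge c_1\ \text{ otherwise}.
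\end{equation}

\begin{proof}[Proof of \cref{thm:main}]
Up to a constant, write $T=\delta t+T'$ with $\delta>0$, $t$ as above, and $\|T'\|\le\frac12e^{-4\Delta}$. Regard $(\sigma_t,\rho_t)$ as a code into $A$, by letting $\rho_t$ return a default value when it sees a symbol outside $U$. Apply \cref{thm:cool} with $f=sf_1+\delta f_2$, and let $h$ be the sum of the first three terms of \cref{eq:top}. The constants $C_i$ below depend only on $t$ and $\delta$.

We check \cref{eq:peierls} for $h$ and the new code. Let $\omega$ be admissible. Call a violation or an unmarked site a \emph{flaw}, and let $\omega$ have $F$ flaws. The density $e_{-1/8}+\frac18$ vanishes on encoded configurations and gives each flaw energy at least $\frac18$.

By (c) and compactness, there is a radius such that a pattern without flaws within this radius of $z$ agrees with a tiling of $U$ within distance $R+5n$ of $z$. So \cref{eq:select}, applied to $f_1\circ m$, holds at all but a constant times $F$ sites. The energy difference in \cref{eq:peierls} for $f_1\circ m$ equals $\sum_z\bar f_z$, and is therefore at least $c_1\irr(\omega)-C_1F$. Using \cref{lem:perturb} for the remaining terms,
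\begin{equation}
\begin{split}
h[\omega]-h[\sigma_t\rho_t(\omega)]\ge{}&(2^k\beta/8-C_1s)F\\
&+(c_1s-C_2)\,\irr(\omega).
\end{split}
\end{equation}

Take $a=9\Delta+C_3$ with $C_3$ large. Next take $s=\mc{O}(\Delta)$ with $c_1s-C_2>2na$. Finally take the least $k$ with $2^k\ge C_4\Delta$, for $C_4$ large. Then $2^k\ge\|f\|$, the coefficient of $F$ is positive, and $Q$ is $a$-small. One more application of \cref{thm:rg} and \cref{eq:program} give, up to a constant, $T+\Psi$ with
\begin{equation}
\Psi=\sigma_t^*E+\eta+Q'-T' .
\end{equation}
The first two terms live on $3\times3$ squares and have total norm at most $\frac12e^{-9\Delta}$. The last lives on $2\times2$ squares, and $Q'$ is $2a$-small. Thus $\Psi$ is $\Delta$-small.

Let $\Lambda=nL^k$. In a tower over a periodic Gibbs state of $T+\Psi$, read the $n^2$ symbols of level $k$ in a block, and from them $y_x$. The conditional error probability is at most
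\begin{equation}
e^{-2a}+n^2\exp(-2^{k-1}a_0)\le e^{-\Delta}.
\end{equation}
This is the first condition of a simulation, and \cref{lem:towers} gives the second.

If the values of $T$ are multiples of a common unit, we can take $T'=0$ and keep $t$ and $\delta$ fixed as $\Delta$ grows. Then $\Lambda=\mc{O}(\Delta^{\log_2L})$.
\end{proof}

\emph{Quasicrystals}.---
It is a long-standing question whether finite-range interactions can force non-periodic order at positive temperature \cite{Mi99}. Such order is known in three dimensions for exponentially decaying interactions \cite{En98}. Taati has announced a four-dimensional finite-range model with quasicrystalline phases, and the histories of G\'acs's automaton give non-periodic Gibbs states in two dimensions \cite{Ga01,Go89}. We know of no earlier two-dimensional finite-range model in which periodic pure phases are excluded. Letting the cooling continue forever gives one.

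\begin{theorem}\label{thm:quasi}
For every $J\ge J_0$, some $H_b$ from \cref{eq:model} has no periodic pure phase.
\end{theorem}

\begin{proof}
Repeat the proof of \cref{thm:cool} with $k=\infty$, $f=0$ and $g_j=1$. The sums in \cref{eq:tune} converge uniformly, and the Schauder--Tychonoff theorem replaces that of Brouwer.

Suppose that the resulting model has a pure phase $\mu$ of period $p$. Choose $j\ge1$ such that $p'=p/\gcd(p,L^j)$ is coprime to $L$. By \cref{lem:towers}, $\mu$ has the same average over translations as the bottom $\mu'$ of a tower with $j+1$ steps. Decompositions into pure phases are unique, so $\mu'$ is a mixture of translates of $\mu$. It therefore has period $p$.

Since $p$ divides $L^jp'$, the readouts of $\omega^j_{(0,0)}$ and $\omega^j_{(p',0)}$ have the same law. But by (d), the readout of $\omega^j_x$ displays the position $x\bmod L$ with probability at least $1-\varepsilon_j-e^{-2a_j}>\frac12$. As $L$ does not divide $p'$, this is a contradiction.
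\end{proof}

\emph{Outlook}.---
A universal spin model can be a single device in much the same sense as a universal Turing machine. Its interaction and temperature are fixed, and the target enters only through uniform fields. The construction has limitations, which lead to three questions.

First, the alphabet is enormous, and the fields are finely tuned by a fixed-point argument. How few states and fields suffice? Could the temperature be the only parameter?

Second, the correction $\Psi$ is arbitrarily small but not zero. A critical target is thus approximated at the level of its Hamiltonian, and we do not prove that its critical exponents occur exactly. Does one finite-dimensional phase diagram contain every universality class?

Finally, \cref{thm:quasi} concerns a tuned point of the phase diagram. Can periodic pure phases be absent on an open set of two-dimensional interactions?

\clearpage
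\appendix
\section*{Supplemental material}

We first prove the renormalization step and then construct the two tile sets. Until the end of the proof of \cref{thm:rg}, the code is fixed, $C$ denotes constants that depend only on it, and $a$ is large compared with these constants.

\begin{lemma}\label{lem:perturb}
If $h$ has range at most $L$ and $\omega$ is admissible, then
\begin{equation}
|h[\omega]-h[\sigma\rho(\omega)]|\le2(2L+1)^2\|h\|\,\irr(\omega).
\end{equation}
\end{lemma}

\begin{proof}
Consider the sites $z$ at distance more than $L$ from all irregular sites, with offsets $v(z)$. By \cref{eq:regular}, $h_z(\omega)=h_{z-v(z)}(\sigma\rho(\omega))$. The map $z\mapsto z-v(z)$ is injective on these sites, because two of them within distance $L$ have the same offset. It is the identity far away. In a large box it therefore matches all but $(2L+1)^2\irr(\omega)$ terms of each sum.
\end{proof}

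We now set up the contours. Let $h$ and $Q$ be as in \cref{thm:rg}. The terms of $Q$ with $|X|\le L$ form a density $q$ of range $L$ with $\|q\|\le Ce^{-a}$. We put
\begin{equation}
\eta=\sigma^*q,\qquad\tilde h=h+q .
\end{equation}
By \cref{lem:perturb}, $\tilde h$ has Peierls constant $La$.

A \emph{bond} is a finite connected set $X$ with $|X|>L$. Up to a constant factor, $e^{-Q_X}$ equals $1+\varphi_X$, where
\begin{equation}
\varphi_X=\exp\bigl(e^{-a|X|}-Q_X\bigr)-1\in[0,3e^{-a|X|}].
\end{equation}
Expanding these factors leads to pairs $\xi=(\omega,\mc X)$ of an admissible configuration and a finite set of bonds, with weight $e^{-\tilde h[\omega]}\prod_{X\in\mc X}\varphi_X(\omega)$. In each sum below, energies are measured from a common reference configuration.

The \emph{defects} of $\xi$ are its irregular sites and the sites of its bonds. Put $W=20L$, and write $K^r$ for the set of sites within distance $r$ of $K$. The \emph{clusters} of $\xi$ are the connected components of the $W$-neighborhood of its defects.

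A \emph{hull} $\Gamma$ is a finite connected set with connected complement, for instance a cluster with its holes filled. Its \emph{rim} $\partial\Gamma$ consists of its sites adjacent to the complement. Its \emph{interior} $\Gamma^\circ$ consists of its sites at distance more than $W/2$ from the complement.

We use the standard fact that the rim and the outer boundary of a hull are connected \cite[App.~B]{Fr17}. Two hulls are \emph{compatible} if their rims are at distance more than one. They are then nested, or at distance more than one. The \emph{footprint}
\begin{equation}
F(\Gamma)=\{x: C_x\cap(\partial\Gamma)^W\ne\emptyset\}
\end{equation}
is connected, and incompatible hulls have intersecting footprints.

Given $\Gamma$ and $y$, consider the pairs $\xi$ with $\omega=\sigma(y)$ off $\Gamma^\circ$ and with all clusters contained in $\Gamma$. Let $Z^*(\Gamma,y)$ be the total weight of those in which some cluster has hull $\Gamma$. Let $Z^0(\Gamma,y)>0$ be the total weight of those in which all clusters are at distance more than one from $\partial\Gamma$. Define
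\begin{equation}
w_\Gamma(y)=Z^*(\Gamma,y)/Z^0(\Gamma,y).
\end{equation}
An energy term or a regularity test that involves $\Gamma^\circ$ reaches at most $10L=W/2$ beyond it. So $w_\Gamma(y)$ depends only on $\sigma(y)$ on $\Gamma\setminus\Gamma^\circ$, and hence only on $y$ on $F(\Gamma)$.

\begin{lemma}\label{lem:weights}
For every finite connected set $Y$,
\begin{equation}
\sum_{\Gamma:\,F(\Gamma)=Y}\|w_\Gamma\|\le e^{-4a|Y|}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=(\omega,\mc X)$ be counted by $Z^*(\Gamma,y_0)$. Let $K$ be the set of defects in the cluster with hull $\Gamma$, so that this cluster is $K^W$. All other defects lie outside $K^{2W}$. We remove $K$ and move the contents of its holes back into alignment.

\emph{Displacements.}
On $K^{2W}\setminus K$, let $v(z)$ be the offset of $z$. Each component of the complement of $K^W$ has a connected boundary of regular sites. Their common offset defines $v$ on the whole component. The two definitions agree where they overlap, as one sees along a shortest path to $K$. Thus $v$ is defined off $K$ and takes equal values at adjacent sites. It vanishes within distance $W$ of the complement of $\Gamma$.

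\emph{Isolating the cluster.}
Put $y=\rho(\omega)$. Let $\bar\omega=\omega$ on $K$, and $\bar\omega_z=\sigma(y)_{z-v(z)}$ off $K$. By \cref{eq:regular}, $\bar\omega=\omega$ on $K^{2W}$. On any square that misses $K$, $\bar\omega$ agrees with a single translate $\tau_v\sigma(y)$. Hence $\bar\omega$ is admissible, $\rho(\bar\omega)=y$, and the irregular sites of $\bar\omega$ are those of $\omega$ in $K$. Let $i$ be their number.

\emph{Removing the cluster.}
The map $z\mapsto z-v(z)$ is injective off $K^W$. Define $\omega'_{z-v(z)}=\omega_z$ for $z\notin K^W$, and $\omega'=\sigma(y)$ at all other sites. Delete the bonds in $K$, and translate each other bond by $-v$, which is constant on it. This gives a pair $\xi'$.

The set $D$ where $\omega\ne\bar\omega$ lies outside $K^{2W}$. Its image under $z\mapsto z-v(z)$ is exactly the set where $\omega'\ne\sigma(y)$. Within distance $W$ of any site of $D$, $v$ is constant and
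\begin{equation}\label{eq:local}
\omega=\tau_v\omega',\qquad\bar\omega=\tau_v\sigma(y).
\end{equation}
Matching the energy terms that meet $D$ with their translates gives $\tilde h[\omega]-\tilde h[\bar\omega]=\tilde h[\omega']-\tilde h[\sigma(y)]$. Therefore
\begin{equation}
\tilde h[\omega]-\tilde h[\omega']=\tilde h[\bar\omega]-\tilde h[\sigma(y)]\ge La\,i .
\end{equation}
Translated bonds keep their weights. So the weight of $\xi$ is at most $(3e^{-a})^s$ times that of $\xi'$, where
\begin{equation}
s=Li+\sum_{X\in\mc X,\,X\subseteq K}|X|\ \ge\ |K| .
\end{equation}

Next we check that $\xi'$ is counted by $Z^0(\Gamma,y_0)$. Since $v=0$ within distance $L$ of any site off $\Gamma^\circ$, we have $\omega'=\omega$ off $\Gamma^\circ$. By \cref{eq:local}, every defect of $\xi'$ is $z-v(z)$ for a defect $z\notin K$ of $\xi$. If $v(z)=0$, its $W$-neighborhood is at distance more than one from $\partial\Gamma\subseteq K^W$. If $v(z)\ne0$, every path from $z$ to $\partial\Gamma$ meets $K$. Then $z-v(z)$ lies in $\Gamma$ at distance more than $2W-L>W+1$ from the rim.

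\emph{Counting.}
The pair $\xi$ is determined by $\xi'$ together with $K$, the bonds in $K$, and $\omega|_{K^{2W}}$, since these data determine $v$. The set $K^W$ is connected and comes within distance $W$ of every block of $F(\Gamma)$. For given $s$ and $F(\Gamma)=Y$, there are therefore at most $C^s$ choices of these data, and they determine $\Gamma$.

Cutting a walk around a spanning tree into pieces covers a bond $X$ by at most $3|X|/L$ sets of diameter at most $L$. So $K$ is covered by at most $3s/L$ such sets. The $2W$-neighborhood of each meets at most $82^2$ blocks. As $L\ge10^6$, this gives $s\ge8|Y|$. The sum in the statement is thus at most
\begin{equation}
\sum_{s\ge8|Y|}(3Ce^{-a})^s\le e^{-4a|Y|}.\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lem:resum}
For every hull $\Gamma$ and every $y_0$,
\begin{equation}\label{eq:resum}
Z^0(\Gamma,y_0)=\sum_y e^{-\tilde h[\sigma(y)]}\sum_{\mc C}\prod_{\Gamma'\in\mc C}w_{\Gamma'}(y).
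\end{equation}
Here $y$ ranges over configurations with $\sigma(y)=\sigma(y_0)$ off $\Gamma^\circ$. The families $\mc C$ consist of hulls inside $\Gamma$ that are compatible with $\Gamma$ and with each other.

The distributions of $\xi$ and $(y,\mc C)$ defined by the two sides can be coupled so that $\omega=\sigma(y)$ outside the hulls of $\mc C$.
\end{lemma}

\begin{proof}
We use induction on $|\Gamma|$. Group the terms on the left by the outermost hulls $\Gamma_1,\dots,\Gamma_j$ of their clusters, and by the restriction of $\omega$ to the complement of $\bigcup_i\Gamma_i^\circ$. All sites of this complement are regular with offset zero. The restriction is therefore that of some $\sigma(y_1)$.

The interiors $\Gamma_i^\circ$ are more than $W$ apart, so no energy term or regularity test involves two of them. Relative to $\sigma(y_1)$, the weight of the group is thus
\begin{equation}
\prod_iZ^*(\Gamma_i,y_1)=\prod_iw_{\Gamma_i}(y_1)\,Z^0(\Gamma_i,y_1).
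\end{equation}
Insert \cref{eq:resum} for each $\Gamma_i$. Encoded configurations chosen independently in the $\Gamma_i^\circ$ combine to a configuration without irregular sites, which is $\sigma(y)$ for a unique $y$. This does not change any weight $w_{\Gamma'}$ with $\Gamma'\subseteq\Gamma_i$, because it depends only on the encoded configuration on $\Gamma'\setminus\Gamma'^\circ$.

We obtain exactly the terms on the right with the same outermost hulls and the same restriction. Equality group by group gives both the identity and the coupling.
\end{proof}

\begin{proof}[Proof of \cref{thm:rg}]
By \cref{lem:weights}, for every site $x$,
\begin{equation}
\sum_{\Gamma:\,x\in F(\Gamma)}\|w_\Gamma\|\,e^{(2a+1)|F(\Gamma)|}\le1 .
\end{equation}
Under this condition, the Koteck\'y--Preiss theorem \cite{Ko86} expands the logarithm of the inner sum in \cref{eq:resum} over collections of hulls that are connected by incompatibility. It also bounds the terms whose footprints cover a given site: their absolute values, multiplied by $e^{2a\sum|F(\Gamma)|}$, sum to at most one.

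Let $-Q'_Y$ be the sum of the terms, over hulls in the whole plane, whose footprints have union $Y$. Then $Q'$ is translation invariant and $2a$-small. Each $w_\Gamma$ is continuous in $h$ and in finitely many terms of $Q$, and the series converge uniformly. This proves the continuity.

Now let $\Gamma$ be a square of $N\times N$ blocks, and take the coupling of \cref{lem:resum}. In both ensembles, all patterns are allowed outside a boundary layer of bounded width. Up to factors $e^{\mc O(N)}$, the probability of an allowed $y$ is its Boltzmann probability for $\sigma^*\tilde h+Q'$ in the square. The same holds for $\omega$ and $h+Q$.

We check \cref{eq:row} for this coupling. Given $y$, the probability that $\mc C$ contains some specified hulls is at most the product of their weights. A hull $\Gamma'$ meets at most $|F(\Gamma')|$ blocks of a row. By \cref{lem:weights},
\begin{equation}
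\sum_{\Gamma':\,\Gamma'\cap C_x\ne\emptyset}\|w_{\Gamma'}\|\,e^{2a|F(\Gamma')|}\le1 .
\end{equation}
If every block of $Y$ meets a hull of $\mc C$, select hulls one at a time, each meeting the first block not yet met. Their footprints have total size at least $|Y|$. Summing over the selections bounds the probability by $e^{-2a|Y|}$.

Finally, let $\nu$ be a Gibbs state of \eqref{eq:rg} of period $p$. Draw $y$ from $\nu$ away from the boundary layer, complete it by $y_0$, and draw $\omega$ from the conditional law above. This preserves \cref{eq:row}. The relative entropy of the new joint law with respect to the old one equals that of the $y$-marginals, which is $\mc O(N)$. Hence $\omega$ has relative entropy $\mc O(N)$ with respect to the Boltzmann distribution of $h+Q$ in the square.

Average the joint law over the translations that move a block of $\Gamma$ with index in $p\Z^2$ to the origin, and take a weak limit point as $N\to\infty$. The limit is periodic, has $y$-marginal $\nu$, and satisfies \cref{eq:row}. Its $\omega$-marginal has zero relative entropy per site, and so is a Gibbs state by the variational principle \cite[Ch.~15]{Ge11}.
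\end{proof}

\begin{lemma}\label{lem:towers}
Consider finitely many consecutive applications of \cref{thm:rg}, starting from a density $S$ and $Q=0$, in which all Peierls constants exceed their required values. Every translation-invariant Gibbs state of $S$ is the average over translations of the bottom of a tower with translation-invariant top.
\end{lemma}

\begin{proof}
Let $a$ be the parameter of the first step. Consider the separable Banach space of lattice models $Q$ supported on connected sets with $e^{a|X|}\|Q_X\|\to0$ as $|X|\to\infty$, normed by the supremum of this quantity. The pressure of $S+Q$ is continuous and convex. Its tangent functionals are the translation-invariant Gibbs states \cite[Ch.~16]{Ge11}.

By the Lanford--Robinson theorem \cite{La68}, every tangent functional at $0$ lies in the closed convex hull of the limits of tangent functionals at points $Q\to0$ where the tangent is unique.

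For $Q$ near $0$, all steps can still be carried out, by continuity and \cref{lem:perturb}. Choose a translation-invariant Gibbs state of the last model and build a tower on it. Its averaged bottom is a translation-invariant Gibbs state of $S+Q$, and hence the unique one if the tangent is unique.

As $Q\to0$, the last model converges term by term, with a uniform exponential bound. Weak limits of these towers are therefore towers for $S$. The towers for $S$ that are invariant under all translations of the top level form a compact convex set, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:program}
There is a tile set $U$ with the following property. For every $t\colon B^{[0,2)^2}\to\{0,1,2,\dots\}$ there are a code of $B$ into $U$ and fields $f_1,f_2$ that satisfy \cref{eq:program,eq:select}. Each $\sigma_t(y)$ is a tiling, and its block $C_x$ determines $y_x$.
\end{lemma}

\begin{proof}
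A tile consists of two grid layers, a word layer and a machine layer.

\emph{Grids.}
A grid layer has three bits, which are constant along columns, rows and diagonals, respectively. At $(i,j)$ they indicate whether $i\in I_1$, $j\in I_2$ and $i-j\in I_3$, for three subsets of $\Z$. If two bits are on, so is the third. We also require that a row, starting at one vertical line, meets a diagonal before the next vertical line. With auxiliary bits, these are nearest-neighbor rules.

If $|I_1|\ge2$, then $I_3$ and hence $I_2$ are nonempty. After a translation all three sets contain $0$. They are then equal and closed under differences. So a grid either has at most one vertical line or is a square grid of some finite period, in which case its auxiliary bits are determined.

Every line of the first, coarse grid must be a line of the second, fine grid. We call the squares of the coarse grid \emph{cells}.

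\emph{Words.}
A cell carries four binary words $w_{00},w_{10},w_{01},w_{11}$. Each is stored twice, with its $i$th bit constant along the $i$th column and along the $i$th row of the cell. The two copies must agree on the diagonal. The bits vanish from the first fine line after the left edge onwards, so the length of the words is the fine period.

Across a vertical side, $w_{1j}$ of the left cell equals $w_{0j}$ of the right cell. Across a horizontal side, $w_{i1}$ of the lower cell equals $w_{i0}$ of the upper cell.

\emph{Machine.}
A fixed deterministic Turing machine starts in the lower left corner of each cell and makes one step per row. It must stay in the cell and accept before reaching the top. It reads the fine period and interprets its binary expansion as a description of $(B,t)$. It checks that the four words are the names of elements of $B$, enters a special state exactly $t(w_{00},w_{10},w_{01},w_{11})$ times, and accepts.

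This defines $U$. Given $t$, let $d\ge|B|$ describe $(B,t)$. Let $n\ge10^6$ be a proper multiple of $d$ that exceeds all running times for this $d$. The tilings with periods $(n,d)$ and a coarse crossing at the origin are in bijection with the configurations $y$: the cell at $nx$ carries $y$ on $x+\{0,1\}^2$. This defines $\sigma_t$.

The decoder looks for a unique coarse crossing in $C_x$ and reads $w_{00}$ from there. If this fails, it returns a default value. The three conditions of a code are immediate.

Let $f_2$ be the indicator of the head in the special state. Let $f_1$ be the sum of
\begin{equation}\label{eq:gridfield}
1-2n\,\mathbf 1[i\in I_1]+n^2\,\mathbf 1[i\in I_1,\,j\in I_2]
\end{equation}
for the coarse grid and the same expression, with $d$ in place of $n$, for the fine grid. Summing over a cell gives \cref{eq:program}.

Let $R$ be a large multiple of $n$. In a tiling with periods $(n,d)$, all sites are regular and $\bar f_z=0$. In any other tiling, no site is regular. The average of \eqref{eq:gridfield} over an $R\times R$ square is $(1-n/n')^2+\mc O(n^2/R)$ for a grid of period $n'$, uniformly in $n'$. It is at least $1-2n/R$ if there is at most one vertical line. The same holds for the fine grid. So in all other tilings,
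\begin{equation}
\bar f_z\ge(n+1)^{-2}-\mc O(n^2/R),
\end{equation}
which gives \cref{eq:select}.
\end{proof}

\begin{lemma}\label{lem:self}
For every tile set $U$ there are a tile set $A\supset U$, charges, marks, and a code of $A$ into itself with properties (a)--(d) of the main text.
\end{lemma}

\begin{proof}
\emph{The fixed point.}
For a program $\pi$ and an integer $N$, we define a tile set $\Theta(\pi,N)$ by the construction of \cite[Sec.~2]{Du12}. A tile has a position in $(\Z/N)^2$ and a payload from a fixed finite set. Neighbors have consecutive positions, so tilings split into $N\times N$ \emph{macrotiles}.

Position-dependent rules on the payloads impose the following layout. Each side of a macrotile carries a word of $\lceil\log^2N\rceil$ bits, shared with the neighboring macrotile, and the outermost tiles carry nothing else. Wires bring the four words to a square zone of side $\lfloor N/3\rfloor$. There a universal Turing machine runs $\pi$ on $N$ and the four words, and must accept. All payloads are determined by the four words.

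The output occupies fourteen fixed positions in the last row of the zone. Eleven of them hold a charge in $\{0,1\}$, and three hold a mark in $U\cup\{\emptyset\}$. All other tiles are uncharged and unmarked. Each tile also carries copies of the payloads of its right, upper and upper right neighbors.

Put $\ell=10^6$ and
\begin{equation}
A(\pi,N)=U\sqcup\bigl(\Theta(\pi,N)\times(\Z/\ell)^2\bigr).
\end{equation}
In the second part, each tile is blown up into an $\ell\times\ell$ \emph{patch}. Neighbors must have consecutive positions in $(\Z/\ell)^2$. They must carry the same tile within a patch, and compatible tiles across patches. Only the lower left symbol of a patch inherits the charge and the mark. Symbols of $U$ keep their compatibility relations and are incompatible with all other symbols. They are uncharged and are their own marks.

Membership, compatibility, charges and marks in $A(\pi,N)$ are computable in time polynomial in $|\pi|$ and $\log N$, without running $\pi$. By Kleene's recursion theorem there is therefore a program $\pi$, with running time polynomial in $\log N$, that does the following.

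It accepts exactly if the left and bottom words name the same symbol $\alpha\in A(\pi,N)$, and the right and top words name symbols $\alpha',\alpha''\in A(\pi,N)$. It outputs three copies of $m(\alpha)$ and
\begin{equation}\label{eq:charges}
4\,\viol(\alpha,\alpha',\alpha'')+2\chi(\alpha)+\mathbf 1[m(\alpha)=\emptyset]\le11
\end{equation}
charges, where $\alpha'$ and $\alpha''$ are regarded as the right and upper neighbors of $\alpha$. Fix $N$ so large that the names and the computation fit. Put $A=A(\pi,N)$ and $L=N\ell$.

Let $\sigma(y)$ on $C_x$ be the blown-up macrotile for $y_x$ and its right and upper neighbors. Then $\sigma(y)$ has no violations, whatever $y$ is. The violations of $y$ appear as charges instead.

\emph{Properties (a), (c) and (d).}
Summing $e_g$ over a block gives \eqref{eq:charges} plus $3g\,\mathbf 1[m(\alpha)\ne\emptyset]$, which is $2e_{(3g-1)/2}+1$. Together with the three copies of the mark, this proves (a).

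A marked symbol outside $U$ has only unmarked compatible right neighbors, which proves (c).

The bottom row of a block spells $y_x$ with each bit repeated $\ell$ times. Each symbol of $\sigma(y)$ contains its two positions, and determines the tiles of the patches to its right, above it and to its upper right. This proves (d), and also the third condition of a code.

\emph{The decoder.}
Call a violation or a symbol of $U$ a \emph{fault}. Consider a square of blocks with fewer than $\ell$ faults. Among any $\ell$ consecutive rows, one contains no fault, and likewise for columns. These intact rows and columns form a connected set, so they agree on the division into patches. In each complete patch they carry a single tile, and the tiles of neighboring patches are compatible. They thus define a valid \emph{corrected} pattern on the complete patches. It agrees with $\omega$ on every patch that contains no violation, and it restricts to the corrected pattern of any smaller square.

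If the $3\times3$ blocks centered at $C_x$ contain fewer than $\ell$ faults, let $\rho(\omega)_x$ be the symbol $\alpha$ of the corrected macrotile whose lower left corner lies in $C_x$. Otherwise use a default value. The first two conditions of a code hold by construction.

\emph{Property (b).}
Let $\omega$ be admissible, with $V$ violations and $V'$ symbols of $U$, and put $y=\rho(\omega)$. Call $x$ \emph{sound} if the $5\times5$ blocks centered at $C_x$ contain fewer than $\ell$ faults. At most $25(V+V')/\ell$ sites are not sound.

If $x$ is sound, then $x$ and its eight neighbors are decoded from one corrected pattern. So the corrected macrotile of $x$ is a translate of $\sigma(y)|_{C_x}$, and the macrotiles of distinct sound sites are disjoint.

The energy of $\sigma(y)$ comes only from charges and marks. It is at most $1$ per patch and at most $14$ per block. Each patch of a sound site contributes the same energy to $\omega$, unless it contains a violation, and at most $V$ patches do. In addition, $\omega$ pays $2V$ for its violations and at least $V'/4$ for its symbols of $U$. All its other terms are non-negative. Summing over a large box,
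\begin{equation}
\begin{split}
e_g[\omega]-e_g[\sigma(y)]&\ge2V+\frac{V'}4-V-\frac{350}{\ell}(V+V')\\
&\ge\frac{V+V'}8 .
\end{split}
\end{equation}
A site with no fault within distance $8L$ is regular. Hence $\irr(\omega)\le(16L+2)^2(V+V')$, which proves (b).
\end{proof}

\end{document}
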